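# Conditionally Tight Running-Time Exponents for Assortment Optimization under Mallows Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Désir, Goyal, Jagabathula and Segev (2021) gave two polynomial-time approximation schemes for assortment optimization under a mixture of $K$ Mallows models. For fixed $K$, fixed concentration $\theta\le1/2$ and bounded price ratio, the first takes time $(1/\epsilon)^{K\ln2/\theta}$, up to polynomial factors. The second examines $n^{O(1/\epsilon)}$ assortments and requires the no-purchase option to be last in every modal ranking.

We prove lower bounds that match both exponents up to constant factors. Under the Exponential Time Hypothesis (ETH), the first exponent must be $\Omega(K/\theta)$ for every $K\ge10$ and every rational $e^{-\theta}\in(0,1)$. Under randomized Gap-ETH, the second must be $\Omega(1/\epsilon)$ when $K$ and $\theta$ are part of the input. When the no-purchase option is last, $e^{-\theta}$ is a fixed rational and $K$ is arbitrary, we also determine the leading constant: the exponent of $1/\epsilon$ can be lowered to $\ln2/\theta+o(1)$, and under Strong ETH it cannot be lowered further.

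*Key words:* Mallows model, assortment optimization, approximation schemes, fine-grained complexity

## 1. Introduction

A seller must decide which products to offer to customers who each pick the available alternative they rank highest. If the population consists of $K$ rankings, some optimal assortment has at most $K$ products, so the problem is easy for fixed $K$. Désir et al. (2021) proposed replacing each ranking by a Mallows distribution centered at it. They showed that this smoothing improves predictions and decisions on real preference data.

Smoothing makes optimization more expensive. Their fully polynomial-time approximation scheme (FPTAS) tries all subsets of $K$ windows, each holding about $\ln(1/\epsilon)/\theta$ products. Their polynomial-time approximation scheme (PTAS), which assumes that the no-purchase option is ranked last, tries all subsets of at most $1/\epsilon$ products. Mallows choice probabilities are highly structured, so one might expect much faster methods. Indeed, Désir et al. report no hardness result for any constant number of segments, and they ask for a formulation whose running time does not depend on $e^{-\theta}$.

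We show that, under standard hypotheses, both enumerations have worst-case exponents of the optimal order.

### 1.1. Our contributions

Write $|I|$ for the input length. In all lower bounds, the segments share one concentration parameter $\theta>0$, and $e^{-\theta}$ is rational.

**Optimality of the FPTAS.** Section 3 contains our main result. Under ETH, there is a constant $c>0$ such that, for each fixed $K\ge10$ and each fixed $\theta$, accuracy $\epsilon$ cannot be reached in time $(1/\epsilon)^{cK/\theta}|I|^{O(1)}$. This holds with all prices in $[0.9,1.1]$.

The same reduction shows that ten segments admit no FPTAS when $\theta$ is part of the input, unless P = NP. Thus no formulation can deliver a running time polynomial in $|I|$ and $1/\epsilon$ uniformly in $\theta$.

The difficulty is that every product interacts with every other product within a Mallows segment. We show that three segments can cancel these interactions, to leading order, except along a prescribed matching. Each edge of the matching uses only six positions, however small $\theta$ is.

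**An exact exponent when the no-purchase option is last.** Under this assumption and for fixed $\theta$, Section 4 gives an algorithm with running time $(1/\epsilon)^{\ln2/\theta+o(1)}|I|^{O(1)}$. It allows any number of segments and any prices. Under Strong ETH, the constant $\ln2/\theta$ is optimal for this class of instances.

**Optimality of the PTAS.** Section 4 also treats the case where the no-purchase option is last and both $K$ and $\theta$ are part of the input. Under randomized Gap-ETH, no scheme runs in time $F(\epsilon)|I|^{o(1/\epsilon)}$ for any function $F$.

### 1.2. Directly-related literature

The closest work is Désir et al. (2021), which builds on Désir et al. (2016). Rieger and Segev (2024) later obtained a quasi-polynomial-time approximation scheme for the Mallows model without restrictions on prices or concentration. Aouad et al. (2018) proved strong inapproximability for unsmoothed rankings, using an unbounded number of them. We know of no published running-time lower bound for a fixed number of Mallows segments, or under the last-rank assumption.

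For comparison, mixtures of multinomial logit models are NP-hard with two segments (Rusmevichientong et al. 2014), but admit an FPTAS for every fixed number of segments (Désir et al. 2022). Our results show that Mallows mixtures lack the latter property unless P = NP.

Our algorithm combines the truncation argument in Theorem 3 of Désir et al. (2021) with their idea of enumerating within a window. Section 4 encodes combinatorial problems by preference lists, in the spirit of Aouad et al. (2018). Its last reduction starts from a theorem of Manurangsi (2020).

## 2. Model and Problem Statement

### 2.1. Definitions

There are $n$ alternatives, one of which is the no-purchase option $o$. A modal ranking $\omega$ places them at positions $0,\dots,n-1$. With $q=e^{-\theta}$, the Mallows model gives a ranking probability proportional to $q^{i}$, where $i$ counts the pairs that it orders differently from $\omega$. Let $Z_j=1+q+\dots+q^{j-1}$, so that $1\le Z_j\le1/(1-q)$. We use three standard facts.

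**(F1) Sequential draws** (Fligner and Verducci 1986). The ranking can be sampled from the top down. When $j$ alternatives remain, the one with exactly $i$ remaining alternatives ahead of it in $\omega$ is drawn with probability $q^i/Z_j$. In particular, given any history, the next draw has at least $i$ remaining alternatives ahead of it with probability at most $q^i$.

**(F2) Intervals.** The relative order of $j$ alternatives that are consecutive in $\omega$ is Mallows with the same $q$. Indeed, permuting them among the places they occupy preserves the number of inversions with other alternatives. In particular, the last of them beats the other $j-1$ with probability $q^{j-1}/Z_j$.

**(F3) Pairs** (Désir et al. 2021, Claim 1 and Appendix F.4). Two alternatives at distance $d$ in $\omega$ are inverted with probability at most $1/2$. This probability equals
$$\frac{q^d\,(d+1-Z_{d+1})}{(1-q^d)\,Z_{d+1}},$$
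which is at most $dq^d$ because $d+1-Z_{d+1}=\sum_{i=1}^d(1-q^i)\le d(1-q^d)$.

### 2.2. Problem statement

A customer belongs to segment $k$ with probability $p_k$ and draws a ranking from that segment's Mallows model. Let $P_k(a|S)$ be the probability that $a$ is her highest-ranked member of $S\cup\{o\}$, and let $P=\sum_kp_kP_k$. Given prices $r_a\ge0$, the goal is to maximize
$$R(S)=\sum_{a\in S}r_aP(a|S).$$
We denote the maximum by OPT. An algorithm has *accuracy* $\epsilon$ if it returns $S$ with $R(S)\ge(1-\epsilon)\mathrm{OPT}$. All data, including the values $e^{-\theta_k}$, are rationals written in binary. Choice probabilities can be computed exactly in polynomial time (Désir et al. 2021, Theorem 1).

We use the following hypotheses about formulas with $N$ variables.

- **ETH:** for some $s>0$, 3-SAT has no $O(2^{sN})$-time algorithm.
- **Strong ETH:** for every $\delta>0$, there is a width $w$ such that $w$-SAT has no $O(2^{(1-\delta)N})$-time algorithm.
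- **Randomized Gap-ETH:** for some $s,\delta>0$, no randomized $O(2^{sN})$-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

## 3. A Matching Lower Bound for the FPTAS

**Theorem 1.** *Assume ETH. There is a constant $c>0$ such that the following holds for every $K\ge10$ and every rational $q=e^{-\theta}\in(0,1)$. No algorithm achieves accuracy $\epsilon$ in time $(1/\epsilon)^{cK/\theta}|I|^{O(1)}$ on all mixtures of $K$ equally likely segments with concentration $\theta$ and prices in $[0.9,1.1]$. The polynomial factor may depend on $K$ and $\theta$.*

**Theorem 2.** *With ten equally likely segments and prices in $[0.9,1.1]$, assortment optimization is NP-hard for each fixed rational $q\in(0,1)$. When $q$ is part of the input, there is no FPTAS unless P = NP.*

Both theorems follow from one reduction. Let $\alpha(G)$ denote the independence number of a graph $G$.

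**Lemma 1.** *Let $K\ge10$ and $g=\lfloor K/10\rfloor$, and let $q\in(0,1)$ be rational. Let $G=(V,E)$ have no isolated vertices, and let $E$ be given as a disjoint union of $3g$ matchings, each of size at most $m$, where $m\ge1$. One can construct an instance of the form in Theorem 1, and rationals $R_0$ and $\tau>0$, such that*
$$|\mathrm{OPT}-R_0-\tau\alpha(G)|\le\frac\tau4,\qquad \frac1\tau\le q^{-338m}\Big(\frac{Km}{1-q}\Big)^{O(1)}.$$
*The construction takes time polynomial in $K$, $m$, $1/(1-q)$ and the encoding length of $q$.*

### 3.1. A structural property of the Mallows distribution

Fix one segment and an assortment $S$. Call an unoffered product a *hole*, and put $y_v=\mathbb 1[v\notin S]$. Define
$$A=\frac{1-q}{Z_nZ_{n-1}}\ge(1-q)^3,\qquad B=\frac{1+q^{-1}}{Z_{n-2}}\ge1-q.$$
The two neighbors of a product detect whether it is a hole. To the next order, they also detect on which side of it each other hole lies.

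**Claim 1.** *Suppose that positions $0,\dots,D-1$ hold offered products. Let $a^-,v,a^+$ be products at positions $p-1,p,p+1$, where $p>D$ and $a^-,a^+\in S$. Set $\Phi=P(a^+|S)-q^2P(a^-|S)$. Then*
$$|\Phi-Aq^{2p}y_v|\le q^{3D},\tag{1}$$
$$\Big|\Phi-Aq^{2p}y_v\Big(1+B\sum_{\text{holes }h\ne v}q^{\omega(h)-\mathbb 1[\omega(h)<p]}\Big)\Big|\le q^{4D}.\tag{2}$$

*Proof.* An offered product is chosen exactly when the ranking starts with a sequence of holes followed by that product. Fix a sequence of holes. By (F1), the next draw is $q^2$ times as likely to be $a^+$ as $a^-$ if the sequence omits $v$. It is $q$ times as likely if the sequence contains $v$. Summing over sequences gives
$$\Phi=q(1-q)\Pr[a^-\text{ is chosen and }v\text{ is ranked above }a^-].$$
This vanishes when $v\in S$, so assume that $y_v=1$.

The prefix $(v,a^-)$ has probability $q^{2p-1}/(Z_nZ_{n-1})$. For a hole $h\ne v$, the prefixes $(v,h,a^-)$ and $(h,v,a^-)$ have total probability
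$$\frac{(1+q^{-1})\,q^{2p-1}\,q^{\omega(h)-\mathbb 1[\omega(h)<p]}}{Z_nZ_{n-1}Z_{n-2}}.$$
These prefixes give the displayed main terms. If $a^-$ is chosen after at least $\ell$ holes, then the first $\ell+1$ draws all avoid positions $0,\dots,D-1$. By (F1), this has probability at most $q^{(\ell+1)D}$. Taking $\ell=2$ gives (1), and taking $\ell=3$ gives (2). ∎

### 3.2. Instance construction

Put $\mu=(1-q)^6q^{18m}$. Let $D$ be the least integer satisfying
$$D\ge40m,\qquad q^D\le\frac{\mu}{200K^2m}.\tag{3}$$
Define
$$\Gamma=\frac{6Km}{\mu q^{3D}},\qquad \gamma=\frac{(1-q)^2q^{5D}}{K},\qquad \tau=\frac{\gamma}{K\Gamma}.$$
Let $J$ be the least integer with $q^J\le\tau/8$.

**Products.** There is one product for each vertex of $G$. There are also $4D+2$ *fillers* and $J$ *spacers*. Finally, there are four *probes* for each pair $(e,j)$ with $e\in E$ and $j\in\{0,4,5\}$.

**Edge segments.** Orient the edges arbitrarily, and number the edges of each matching starting from $0$. Each matching $M$ has three segments $(M,j)$, where $j\in\{0,4,5\}$. In all three, its $i$-th edge $e=(u,v)$ receives a block of six positions starting at $b=D+6i$. The block is filled as follows, with dots denoting the four probes of $(e,j)$.

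| Segment | $b$ | $b+1$ | $b+2$ | $b+3$ | $b+4$ | $b+5$ |
|---|---|---|---|---|---|---|
| $(M,0)$ | $v$ | • | $u$ | • | • | • |
| $(M,4)$ | • | • | $u$ | • | $v$ | • |
| $(M,5)$ | • | • | $u$ | • | • | $v$ |

Fillers occupy all other positions among the first $4D+2$. The rest of the modal ranking is its *tail*, which lists in order:

1. the vertices not covered by $M$;
2. the remaining fillers and probes;
3. the spacers;
4. the option $o$.

The orders in items 1 and 3 do not depend on $j$. Each probe $a$ lies in a block of exactly one segment, which we denote by $k(a)$.

**Forcing segments.** Split the matchings into $g$ groups of three. Each group has one further segment, whose modal ranking lists $o$, the fillers, the probes of that group, all other probes, the spacers, and the vertices, in this order. A group has at most $36m$ probes. Hence every filler and every probe has position at most $4D+2+36m\le5D$ in some forcing segment.

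This gives $10g$ segments. Duplicate a forcing segment as needed to reach $K$, and give every segment probability $1/K$. Prices are specified after Claim 2.

### 3.3. Analysis

Call $S$ *complete* if it contains all fillers and all probes. Define
$$f(y)=\sum_{v\in V}y_v-\sum_{uv\in E}y_uy_v.$$
The maximum of $f$ over $\{0,1\}^V$ is $\alpha(G)$, since deleting one endpoint of each induced edge makes any vertex set independent.

**Claim 2.** *One can compute rationals $c_a$, indexed by the probes, such that $\sum_a|c_a|\le\Gamma$ and every complete $S$ satisfies*
$$\Big|K\sum_ac_aP(a|S)-f(y)\Big|\le\frac18.$$

*Proof.* Fix an edge $(u,v)\in M$ whose block starts at $b$. Note that $b\le D+6m-6$.

*Linear terms.* In segment $(M,4)$, each of $u$ and $v$ lies between two probes. For either position $p$, we have $Aq^{2p}\ge\mu q^{2D}$. By (1), the corresponding quantity $\Phi/(Aq^{2p})$ approximates $y_u$ or $y_v$ within $q^D/\mu$.

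*Quadratic terms.* Let $\Phi_j$ be the quantity in Claim 1 for the two probes next to $u$ in segment $(M,j)$. Put
$$\lambda_0=q^4-q^5,\qquad\lambda_4=q^5-1,\qquad\lambda_5=1-q^4.$$
Then $|\lambda_j|\le1$, and
$$\sum_j\lambda_j=0,\qquad\sum_j\lambda_jq^j=0,\qquad\lambda_0q^{-1}+\lambda_4q^4+\lambda_5q^5=q^3(1-q)^2.\tag{4}$$
Expand $\sum_j\lambda_j\Phi_j$ using (2) with $p=b+2$. Since $S$ is complete, every hole is a vertex or a spacer. There are three kinds of terms.

- The constant term cancels by the first identity in (4). So does the term of any hole whose position does not depend on $j$. This covers spacers, uncovered vertices, and first endpoints of edges of $M$.
- The second endpoint of another edge of $M$ has position $b'+j$ for some $b'\ne b$. It lies on the same side of $u$ for all three values of $j$, so its term cancels by the second identity.
- The vertex $v$ precedes $u$ for $j=0$ and follows it otherwise. Its term is given by the third identity.

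It follows that
$$\Big|\sum_j\lambda_j\Phi_j-AB(1-q)^2q^{3b+7}\,y_uy_v\Big|\le3q^{4D}.$$
The coefficient of $y_uy_v$ is at least $\mu q^{3D}$. Dividing by it approximates $y_uy_v$ within $3q^D/\mu$.

*Summation.* We have approximated each monomial of $f$ by a combination of the probabilities $P_{k(a)}(a|S)$. In each case, the absolute values of the coefficients sum to at most $6/(\mu q^{3D})$. There are $|V|+|E|\le9gm\le Km$ monomials. Adding the combinations with the appropriate signs gives $\sum_a|c_a|\le\Gamma$ and
$$\Big|\sum_ac_aP_{k(a)}(a|S)-f(y)\Big|\le\frac{3Kmq^D}{\mu}\le\Gamma q^{4D}.$$

*Other segments.* We next show that $P_k(a|S)\le4q^{4D}$ whenever $k\ne k(a)$. In a forcing segment, choosing $a$ requires the first draw to miss $o$ and all fillers. This has probability at most $q^{4D}$.

In an edge segment, $a$ lies in the tail. Each of the first three draws comes from the tail with probability at most $q^{4D}$. If $a$ is chosen at a later draw, the first four draws all avoid the first $D$ positions, which also has probability at most $q^{4D}$. This proves the bound.

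Since $KP=\sum_kP_k$, the total error is at most $4K\Gamma q^{4D}=24K^2mq^D/\mu$. By (3), this is at most $1/8$. ∎

*Proof of Lemma 1.* Give probe $a$ the price $1+\gamma c_a/\Gamma$, and give all other products price $1$. Since $\gamma\le1/10$, all prices lie in $[0.9,1.1]$. For every $S$,
$$R(S)=1-P(o|S)+\frac\gamma\Gamma\sum_ac_aP(a|S).\tag{5}$$
Let $\pi$ be the probability of choosing $o$ when all products are offered, and set $R_0=1-\pi$. A ranking that chooses $o$ from the full assortment also chooses it from every $S$. In particular, $P(o|S)\ge\pi$.

*Incomplete assortments.* Suppose that $S$ omits a filler or probe $a$. In some forcing segment, the ranking starts with $(a,o)$ with probability at least $(1-q)^2q^{5D}$. Such a ranking chooses $o$ from $S$ but not from the full assortment. Thus $P(o|S)\ge\pi+\gamma$. The last term of (5) is at most $\gamma$, so $R(S)\le R_0$.

*Complete assortments.* By (5) and Claim 2,
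$$R(S)\le R_0+\tau\big(f(y)+\tfrac18\big)\le R_0+\tau\big(\alpha(G)+\tfrac18\big).$$

*A good assortment.* Let $S$ contain all products except the vertices of a maximum independent set. In an edge segment, $o$ is chosen only if it beats all $J$ spacers. By (F2), this has probability at most $q^J$. In a forcing segment, $S$ and the full assortment yield different choices only if the first draw is a vertex. By (F1), this also has probability at most $q^J$. Hence $P(o|S)\le\pi+\tau/8$, and Claim 2 gives $R(S)\ge R_0+\tau(\alpha(G)-1/4)$.

These three bounds prove the estimate for OPT. By the minimality of $D$,
$$q^{-D}\le200K^2m(1-q)^{-6}q^{-40m}.$$
Substituting into $1/\tau=6K^3m/\big((1-q)^2\mu q^{8D}\big)$ gives the stated bound on $1/\tau$, since $8\cdot40+18=338$.

As $\theta\ge1-q$, the integers $D$, $J$ and $n$ are polynomial in $K$, $m$ and $1/(1-q)$. The formulas above therefore produce rationals of polynomial length in polynomial time. ∎

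### 3.4. Proofs of Theorems 1 and 2

Computing $\alpha$ on $N$-vertex graphs of maximum degree three is NP-hard (Garey et al. 1976). Under ETH, there is an $s>0$ for which it cannot be done in time $O(2^{sN})$ (Johnson and Szegedy 1999, Impagliazzo et al. 2001).

Take such a graph, set aside its isolated vertices, and subdivide every edge twice. This standard operation raises $\alpha$ by exactly the number of original edges. The resulting graph $G$ has at most $4N$ vertices.

The graph $G$ has a proper 3-edge-coloring. Give distinct colors to the edges at each original vertex, and give each middle edge a color missing from its two neighbors. Each color class has at most $2N$ edges. Splitting each class into $g\ge K/20$ parts lets us apply Lemma 1 with
$$m=\lceil2N/g\rceil\le40N/K+1.$$

Set $\epsilon=\tau/10$. Since $\mathrm{OPT}\le1.1$, an assortment $S$ of accuracy $\epsilon$ satisfies $|R(S)-R_0-\tau\alpha(G)|<\tau/2$. Rounding $(R(S)-R_0)/\tau$ therefore recovers $\alpha(G)$.

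For fixed $K$ and $q$, the instance has size polynomial in $N$, which proves NP-hardness. Moreover,
$$(1/\epsilon)^{cK/\theta}\le e^{338cKm}N^{O(1)}\le e^{13520\,cN}N^{O(1)},$$
where the polynomial factors depend on $K$ and $q$. Any $c$ with $13520\,c<s\ln2$ proves Theorem 1.

Finally, take $K=10$ and $q=1-1/N$. Then $m=2N$ and $q^{-338m}=O(1)$, so both $|I|$ and $1/\epsilon$ are polynomial in $N$. An FPTAS would compute $\alpha(G)$ in polynomial time. This completes the proof of Theorem 2. ∎

## 4. Tight Bounds When the No-Purchase Option Is Ranked Last

The forcing segments above rank $o$ first. We now turn to the setting of the PTAS.

**Assumption 1.** *Every modal ranking places $o$ last.*

**Theorem 3.** *Fix a rational $q=e^{-\theta}\in(0,1)$. Consider instances that satisfy Assumption 1 and have $\theta_k\ge\theta$ for all $k$, with arbitrary $K$ and arbitrary nonnegative prices.*

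*(a) Accuracy $\epsilon$ can be achieved by evaluating $O_\theta\big(Kn\,(\epsilon^{-1}\ln(2/\epsilon))^{\ln2/\theta}\big)$ assortments. This remains true under any downward-closed feasibility constraint with an efficient membership test.*

*(b) Under Strong ETH, for no $\delta\in(0,1)$ can accuracy $\epsilon$ be achieved in time $(1/\epsilon)^{(1-\delta)\ln2/\theta}|I|^{O(1)}$. This holds without constraints and with $\theta_k=\theta$ for all $k$.*

**Theorem 4.** *Assume randomized Gap-ETH, and let $K$ and the common concentration parameter be part of the input. For no function $F$ can accuracy $\epsilon$ be achieved in time $F(\epsilon)|I|^{o(1/\epsilon)}$ on all unconstrained instances satisfying Assumption 1.*

### 4.1. The algorithm

Let $L$ be the largest integer with $Lq^L>\epsilon/2$, or $0$ if there is none. For each segment, enumerate all subsets of the last $L$ products in its modal ranking. Extend each subset by at most one arbitrary product, and return the best feasible candidate.

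*Proof of Theorem 3(a).* Let $S^*$ be an optimal assortment, which we may assume is nonempty. Let $S_j$ consist of its $j$ most expensive products, and let $r$ be its highest price. Every $S_j$ is feasible. By (F3) and Assumption 1, $\mathrm{OPT}\ge R(S_1)\ge r/2$.

A customer who buys from $S_j$ pays at least as much as she would under $S^*$. Therefore
$$R(S_j)\ge\mathrm{OPT}-rP(o|S_j)\ge\big(1-2P(o|S_j)\big)\mathrm{OPT}.$$
Take the first $j$ with $P(o|S_j)\le\epsilon/2$, or $j=|S^*|$ if there is none. Then $S_j$ has accuracy $\epsilon$, and $P_k(o|S_{j-1})>\epsilon/2$ for some segment $k$. By (F3), every product of $S_{j-1}$ is within distance $L$ of $o$ in that segment. Hence $S_j$ is a candidate.

There are at most $Kn2^L$ candidates. If $L\ge1$, then $e^{\theta L}<2L/\epsilon$, which implies $L=O_\theta(\ln(2/\epsilon))$. The identity $2^L=(e^{\theta L})^{\ln2/\theta}$ gives the claimed count. ∎

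### 4.2. A construction for both lower bounds

Let $X$ be a set of $N$ products of price $1$. Add a product $t$ of price $1+\beta$ and a product $z$ of price $1-\beta$, where $0<\beta\le1/4$. These are the *core* products. Also add $(N+2)d$ *dummies* of price $0$. We use two kinds of segments, both satisfying Assumption 1.

- A *list segment* is specified by an ordering of the core. Its modal ranking follows this ordering, inserts $d$ dummies after each core product, and ends with $o$.
- The *exit segment* has modal ranking $(z,\text{ all dummies},\,t,\,X,\,o)$.

Put $\zeta=n^2q^d$. By (F3) and a union bound, each of the following events has probability at least $1-\zeta$:

- in a list segment, the core and $o$ appear in their modal order;
- in the exit segment, $z$ beats $o$ and all other core products.

Treating these events as certain changes the expected revenue by at most $2\zeta$. We can make $\zeta\le\zeta_0$ with $d$ polynomial in $N$, $1/\theta$ and $\ln(1/\zeta_0)$.

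Removing dummies never lowers revenue, and neither does adding the most expensive product $t$. We may thus restrict attention to assortments $Y\cup\{t\}$ and $Y\cup\{t,z\}$ with $Y\subseteq X$. We will also use the bound
$$R(S)\le(1+\beta)\big(1-P(o|S)\big)\le1+\beta-P(o|S).\tag{6}$$

### 4.3. Proof of Theorem 3(b)

Take a $w$-CNF formula with variable set $X$ and $C\ge1$ clauses. Interpret $y_v=\mathbb 1[v\notin S]$ as a truth assignment. Expanding the clauses writes the number of satisfied clauses as
$$\mathrm{sat}(y)=\sum_{i=1}^{T}\sigma_i\prod_{v\in X_i}y_v,\qquad\sigma_i\in\{-1,1\},\quad T\le(2^w+1)C,$$
where the sets $X_i\subseteq X$ may be empty or repeated.

For each $i$, create a list segment. Its ordering is $(X_i,t,z,X\setminus X_i)$ if $\sigma_i=1$, and $(X_i,z,t,X\setminus X_i)$ otherwise. Add the exit segment, and make all $K=T+1$ segments equally likely. Set
$$\beta=\frac{(1-q)q^{N+1}}{2K},\qquad\epsilon=\frac{\beta}{10K},$$
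and choose $d$ so that $\zeta\le\epsilon$.

*Case 1: $z\notin S$.* By (F2), the exit segment chooses $o$ with probability at least $q^{N+1}/Z_{N+2}\ge(1-q)q^{N+1}$. Hence $P(o|S)\ge2\beta$, and (6) gives $R(S)\le1-\beta$.

*Case 2: $z\in S$.* When followed exactly, list $i$ pays $1+\beta\sigma_i\prod_{v\in X_i}y_v$. The exit segment pays $1-\beta$ when $z$ is chosen. Therefore
$$\Big|R(S)-1-\frac\beta K\big(\mathrm{sat}(y)-1\big)\Big|\le2\zeta\le0.2\,\frac\beta K.$$

If the formula is unsatisfiable, every assortment earns at most $1+(\beta/K)(C-1.8)$. If it is satisfiable, every assortment of accuracy $\epsilon$ earns at least $\mathrm{OPT}-2\epsilon\ge1+(\beta/K)(C-1.4)$. Such an assortment thus decides satisfiability.

For fixed $w$ and $q$, the instance has polynomial size and $1/\epsilon=e^{\theta N}N^{O(1)}$. The running time in the theorem would solve $w$-SAT in time $2^{(1-\delta)N}N^{O(1)}$ for every $w$, contradicting Strong ETH. ∎

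### 4.4. Proof of Theorem 4

We use Corollary 2 of Manurangsi (2020), with approximation ratio $2/3>1-1/e$. Consider a set system of input size $s$, with the promise that some $k$ sets cover its universe. Under randomized Gap-ETH, no algorithm with running time $F(k)s^{o(k)}$ can find $k$ sets covering two thirds of the universe.

**Construction.** Let $X$ be the family of sets, with $|X|=N\ge k$. Set
$$q=1-\frac1{(N+2)^2},\qquad\beta=\frac1{144k},\qquad\epsilon=\frac\beta{200},$$
and choose $d$ so that $\zeta\le\beta/8000$.

Draw $10^6(N+3)$ independent subsets $Q_i\subseteq X$, each containing every member of $X$ independently with probability $1/(8k)$. Let $h(Y)$ be the fraction of these subsets that are disjoint from $Y$. Put $\rho=(1-1/(8k))^k$, so that $7/8\le\rho\le e^{-1/8}$. By Hoeffding's inequality and a union bound, with probability at least $0.99$,
$$|h(Y)-\rho^{|Y|/k}|\le0.001\quad\text{for all }Y\subseteq X.$$
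Assume that this event holds. The mixture has three parts, with equal probabilities within each part.

- With total probability $1/2$, use the lists $(Q_i,t,X\setminus Q_i,z)$.
- With total probability $1/4$, use the lists $(X_e,z,X\setminus X_e,t)$. Here $e$ ranges over the universe, and $X_e$ consists of the sets containing $e$.
- With probability $1/4$, use the exit segment.

**Analysis.** Write $R(S)=1+\beta W(S)/4$. Let $x=|Y|/k$, and let $u(Y)$ be the fraction of elements left uncovered by $Y$. If $z\in S$, adding the contributions of the three parts gives
$$\big|W(S)-\big(2\rho^x-u(Y)-1\big)\big|\le0.003.\tag{7}$$
The promised cover attains $W\ge2\rho-1.003$. Accuracy $\epsilon$ loses at most $2\epsilon$ in revenue, and hence at most $0.04$ in $W$. The returned assortment therefore satisfies
$$W(S)\ge2\rho-1.043>0.7.\tag{8}$$

We first show that $z\in S$. Suppose otherwise. In the exit segment, $t$, $X$ and $o$ form an interval, and $q^{\binom{N+2}2}\ge1/2$. By (F2), every ordering of this interval has probability within a factor of two of its uniform probability. Thus this segment chooses $o$ with probability at least $1/(2(|Y|+2))$, and $t$ with probability at most $2/(|Y|+2)$.

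*Case 1: $|Y|\le16k$.* Here $P(o|S)\ge1/(144k)=\beta$. By (6), $W(S)\le0$.

*Case 2: $|Y|>16k$.* The exit segment earns at most $1$, since $\beta\le1/4$. Each element list pays $1$ when followed exactly, since $Y$ is nonempty. Hence $W(S)\le2\rho^{16}+0.003<0.3$.

Both cases contradict (8), so $z\in S$. Combining (7) and (8) now gives
$$0\le u(Y)\le2\rho^x-2\rho+0.046.$$
Since $2\rho(1-\rho^{1/4})\ge\frac74(1-e^{-1/32})>0.05$, we must have $x<5/4$.

If $x\le1$, then $u(Y)\le0.296$, so $Y$ has at most $k$ sets and covers more than two thirds of the universe. If $1<x<5/4$, then $u(Y)\le0.046$. Assign each covered element to one set of $Y$ containing it, and keep the $k$ sets with the most assigned elements. They cover a fraction at least $0.954/x>2/3$.

The instance has size polynomial in $s$, and $1/\epsilon=\Theta(k)$. The running time in Theorem 4 would therefore contradict Manurangsi's theorem. ∎

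## 5. Conclusions

The table compares the upper bounds with our conditional lower bounds. Factors polynomial in the input length are omitted.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Fixed $K\ge10$, fixed $\theta\le1/2$, prices in $[0.9,1.1]$ | $(1/\epsilon)^{K\ln2/\theta}$ (Désir et al. 2021) | $(1/\epsilon)^{\Omega(K/\theta)}$, under ETH |
| No-purchase last, fixed $\theta$, any $K$ | $(1/\epsilon)^{\ln2/\theta+o(1)}$ (Theorem 3) | No exponent below $\ln2/\theta$, under Strong ETH |
| No-purchase last, any $\theta$, any $K$ | $n^{O(1/\epsilon)}$ (Désir et al. 2021) | No $F(\epsilon)n^{o(1/\epsilon)}$, under randomized Gap-ETH |

We have not determined the best constant in Theorem 1, and its proof does not cover fewer than ten segments. The lower bounds of Section 4 use a growing number of segments and products of price zero. It would be interesting to know how many segments are needed before the exponent under Assumption 1 approaches $\ln2/\theta$.
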